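# Assembling Building Blocks in Polynomial Time without Linkage Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximization of a function on binary strings of length $L$ when its structure is unknown and fitness values can only be compared. We give a deterministic recombination algorithm that finds a global optimum with $O(L^{k+2}\log L)$ comparisons whenever that optimum can be assembled from building blocks, $k$ loci at a time. The running time is polynomial for fixed $k$. The class includes every strictly increasing transformation of a function whose linkage graph has treewidth less than $k$, with arbitrary real coefficients. It also includes hierarchical functions with unbounded epistasis. For fixed $k$, every algorithm needs $\Omega(L^k)$ evaluations on this class. The algorithm does not determine the linkage of the function. We show that doing so takes exponentially many evaluations, even when the linkage graph is a tree.

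## 1 Introduction

The usual reason to discover the linkage of a fitness function is to optimize the function afterwards. Heckendorn and Wright (2004) showed how probing recovers all Walsh coefficients of a function with bounded epistasis. If the linkage graph has small treewidth, dynamic programming then finds a global optimum. They left two matters for further research: functions that do not exactly satisfy their assumptions, and the use of epistatic structure by genetic algorithms.

The two matters are related. A genetic algorithm with tournament selection sees only the ranking of strings. An increasing transformation of fitness preserves that ranking, but it can create epistasis of every order. So the structure that such an algorithm can exploit must be a property of the ranking. The building block hypothesis says that good partial solutions can be found and recombined into an optimum. The question is whether this can be guaranteed in polynomial time when the blocks are unknown, overlap, nest inside one another and are scaled arbitrarily.

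We prove that it can. The main tool is a crossover operator that uses $O(L\log L)$ comparisons and no model of the function. Its offspring is at least as good as both parents *on every block at once* (Theorem 6). Applying it to a population with one string per low-order schema finds the optimum (Theorem 7), and the exponent in the number of comparisons is within 2 of the best possible (Theorem 8). In particular, bounded treewidth suffices for polynomial-time optimization from ranks alone, with the graph unknown (Corollary 9).

## 2 Background

When exact fitness values are available, bounded epistasis is well understood. Choi, Jung and Kim (2008) find the $m$ nonzero Walsh coefficients of a function of bounded order with $O(m\log L)$ evaluations. Streeter (2004) optimizes sums of nonoverlapping subfunctions of order $k$ with $O(2^kL\log L)$ evaluations. A known function of bounded treewidth is optimized by dynamic programming (Bertelè and Brioschi, 1972; Crama et al., 1990). The discovery step in all of this work subtracts fitness values, so it does not survive a nonlinear transformation.

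Munetomo and Goldberg (1999) proposed to detect linkage from the signs of fitness differences. Ordinal linkage was studied further by Christie (2016), and Przewozniczek et al. (2022) use empirically discovered links to guide crossover. Theorem 1 shows that no method of this kind can find all links in polynomial time.

The closest general result is due to Cohen-Addad et al. (2025). They show that a linear objective over any family of subsets of an $n$-element set can be optimized with $\tilde O(n^2)$ comparisons. Taking the elements to be monomials gives polynomially many comparisons for bounded epistasis, but the running time may be exponential. Their efficient algorithms treat other problems, such as matroids, matchings and unweighted minimum cuts. Our result bounds the running time, and it does not need an underlying linear objective.

Local search uses only comparisons, but all ascents from a starting point can be exponentially long at pathwidth three (Kaznatcheev and Volgering, 2026). Recombination has been analyzed rigorously on particular test functions (Dietzfelbinger et al., 2003; Goldman and Sudholt, 2016; Sudholt, 2017), with better exponents than ours on those functions. We know of no earlier polynomial-time guarantee for rank-based optimization under an unknown linkage graph of bounded treewidth.

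Several of our ingredients have earlier sources.

- Our blocks are defined by conditional preferential independence (Keeney and Raiffa, 1976).
- Partition crossover (Tinós et al., 2015) and its extension by Chicano et al. (2022) inherit the better parent on each component of a *given* graph.
- Copying a set of alleles and keeping the result if it is no worse is optimal mixing (Thierens and Bosman, 2011).
- Bisection between two backgrounds is used by Streeter (2004), and for sign changes by Cohen-Addad et al. (2025).
- Our stack is managed as in the path-based algorithm for strong components (Gabow, 2000).
- Low-order schemata are enumerated in the messy genetic algorithm (Goldberg et al., 1989). Tabulating all small sets in place of a tree decomposition is familiar for explicitly given problems (Arnborg et al., 1987; Dalmau et al., 2002).

## 3 Notation

The set of loci is $V=\{1,\dots,L\}$ with $L\ge2$, and $\mathcal B=\{0,1\}^V$. We maximize $f:\mathcal B\to\mathbb R$. A **comparison** reports whether $f(x)\ge f(y)$ for two strings of our choice.

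For $A\subseteq V$, the string $x[A\leftarrow y]$ agrees with $y$ on $A$ and with $x$ elsewhere. A **schema** $s$ assigns alleles to some of the loci, and its **order** is the number of these loci. A string **matches** $s$ if it has those alleles. We write $x[s]$ for $x$ overwritten by $s$, and $x|A$ for the schema that $x$ defines on $A$. The empty schema is $\emptyset$.

An **embedded landscape** is a sum of subfunctions, each depending on a set of loci called its support. Its **linkage graph** joins two loci if they lie in a common support.

A **tree of bags** is a rooted tree with a nonempty set $B_t\subseteq V$ at each node $t$, such that the nodes containing any given locus form a nonempty connected set. A graph has **treewidth** at most $w$ if there is a tree of bags, each of size at most $w+1$, in which every edge lies in some bag. It is standard that every clique then lies in some bag.

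## 4 Linkage Hidden by a Monotone Transformation

Suppose that $f=h\circ g$, where $g$ is an embedded landscape and $h$ is unknown and strictly increasing. The obvious plan is to recover the linkage graph of some such $g$ and then optimize. The first step is already intractable.

**Theorem 1** *(Hidden Linkage) There are a linear function $f_0$ and a family of functions $f_z$ with the following properties.*

1. *Each $f_z$ equals $h\circ g$ for a strictly increasing $h$ and an embedded landscape $g$ whose linkage graph is a star.*
2. *In every representation of $f_z$ as a strictly increasing transformation of an embedded landscape, locus $L$ is linked to all other loci.*
3. *A randomized algorithm that distinguishes $f_0$ from every $f_z$ with error at most $1/3$ needs at least $2^{L-1}/3$ evaluations, even if it sees exact values.*

**Proof:** Write a string as $(y,a)$, where $a$ is the last bit, and let $\langle y\rangle$ be the integer with binary digits $y$. Put $f_0(y,a)=2\langle y\rangle+a$. For $z\in\{0,1\}^{L-1}$, obtain $f_z$ from $f_0$ by exchanging the values at $(z,0)$ and $(z,1)$. With $\operatorname{dist}$ denoting Hamming distance, let

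$$g(y,a)=2L\langle y\rangle+a\,\bigl(2\operatorname{dist}(y,z)-1\bigr).$$

Since $\operatorname{dist}(y,z)$ is linear in $y$, the linkage graph of $g$ is a star. The second term lies between $-1$ and $2L-3$, so $g$ ranks strings first by $\langle y\rangle$. For fixed $y$ it strictly prefers $a=1$, except that at $y=z$ it strictly prefers $a=0$. This is the ranking of $f_z$, which proves part 1.

The effect of locus $L$ is negative at $z$, and becomes positive when any one bit of $z$ is flipped. In any representation, that bit must therefore share a support with locus $L$. This proves part 2.

For part 3, fix the random bits of an algorithm that makes at most $q$ evaluations. Its runs on $f_0$ and $f_z$ coincide unless the run on $f_0$ evaluates $(z,0)$ or $(z,1)$. For a uniformly random $z$ this has probability at most $q/2^{L-1}$, which must be at least $1/3$. □

## 5 Blocks and Assemblies

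Let $s$ be a schema, and let $C$ be a nonempty set of loci to which $s$ assigns no allele. The pair $(C,s)$ is a **block** if, for all $x,y\in\mathcal B$, the truth of

$$f(c[C\leftarrow x])\ \ge\ f(c[C\leftarrow y]) \tag{1}$$

is the same for all backgrounds $c$ that match $s$. In words, once $s$ is in place, the ranking of the patterns on $C$ does not depend on the remaining loci.

The remaining loci may still change the size of fitness differences, and their own ranking may depend on $C$. For example, in the LeadingOnes function every initial segment forms a block with the empty schema.

When the block is understood, we write $x\succeq y$ if (1) holds. This relation is transitive. A string $x$ **solves** the block if it matches $s$ and $x\succeq y$ for all $y$. Three facts are immediate from the definition.

- **(B1)** Whether $x\succeq y$ depends only on the alleles of $x$ and $y$ in $C$.
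- **(B2)** If $x$ and $y$ match $s$ and agree outside $C$, then $x\succeq y$ if and only if $f(x)\ge f(y)$.
- **(B3)** A global optimum that matches $s$ solves the block.

An **assembly** of $f$ consists of a global optimum $x^*$ and a rooted tree whose nodes $t$ carry sets of loci $C_t$, $S_t$ and $B_t$, subject to four conditions.

- **(A1)** $(C_t,\,x^*|S_t)$ is a block. We call it block $t$.
- **(A2)** $S_t\subsetneq B_t\subseteq S_t\cup C_t$.
- **(A3)** The sets $C_u$, for the children $u$ of $t$, partition $C_t\setminus B_t$, and each child has $S_u\subseteq B_t$.
- **(A4)** At the root, $C_t=V$ and $S_t=\emptyset$.

Thus setting the loci of $B_t$ correctly breaks the rest of block $t$ into smaller blocks. The **order** of the assembly is $\max_t|B_t|$. The **height** of a node is the number of nodes on a longest downward path from it, and the height of the assembly is that of its root. It is at most $L$, since the sets $C_t$ shrink strictly along such a path.

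The order does not limit the sizes of the blocks. Also, independence is required only when the loci of $S_t$ have their optimal alleles.

**Lemma 2** *(Assembly Step) If $x$ matches $x^*|B_t$ and solves block $u$ for every child $u$ of $t$, then $x$ solves block $t$.*

**Proof:** Start with $z=x^*$, and for each child $u$ in turn replace $z$ by $z[C_u\leftarrow x]$. No locus of $B_t$ changes, so $z$ always matches $x^*|S_u$ for every child $u$. Since $x$ solves block $u$, inequality (1) with background $z$ shows that the replacement does not decrease $f$.

The final $z$ is therefore a global optimum, and it solves block $t$ by (B3). By (A2) and (A3) it agrees with $x$ on $C_t\cup S_t$. Hence $x$ solves block $t$ by (B1). □

### 5.1 Overlapping subfunctions

Given a tree of bags, define a function at each node $t$, with children $u_1,\dots,u_r$, by

$$F_t(x)=\Phi_t\bigl(x|B_t;\ F_{u_1}(x),\dots,F_{u_r}(x)\bigr).$$

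Here $\Phi_t$ depends arbitrarily on $x|B_t$ and is strictly increasing in each of its other arguments. We call the function at the root a **monotone recursion**. This is the strict form of the classical condition for dynamic programming (Mitten, 1964). It allows sums, products of positive terms, and a different nonlinear distortion at every node.

**Theorem 3** *(Overlapping Blocks) A monotone recursion with bags of size at most $k$ has an assembly of order at most $k$, whose height is at most that of the tree of bags. In particular, $h\circ g$ has an assembly of order at most $w+1$ if $h$ is strictly increasing and the linkage graph of $g$ has treewidth at most $w$.*

**Proof:** If a bag is contained in its parent's bag, merge the node into its parent and substitute its $\Phi$ into the parent's. So we may assume that this does not occur.

Let $S_t$ be the intersection of $B_t$ with the parent's bag, or $\emptyset$ at the root. Let $C_t$ be the set of loci that occur only in the subtree of $t$. Then (A4) holds. By connectedness, a locus that occurs both inside and outside this subtree belongs to $S_t$. This gives (A2), and shows that $F_t$ depends only on $C_t\cup S_t$. Also by connectedness, a locus of $C_t\setminus B_t$ occurs in the subtree of exactly one child. Conversely $C_u\subseteq C_t\setminus B_t$ for each child $u$. This gives (A3).

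Fix the alleles outside $C_t$. All bags outside the subtree of $t$ are then fixed, so $f$ is a strictly increasing function of $F_t$. Hence (1) holds exactly when $F_t(c[C_t\leftarrow x])\ge F_t(c[C_t\leftarrow y])$, and this depends on $c$ only through $c|S_t$. So (A1) holds for any global optimum $x^*$.

For the last statement, assign each subfunction of $g$ to one bag that contains its support. Let $\Phi_t$ add the subfunctions assigned to $t$ to the values from its children, and apply $h$ at the root. □

### 5.2 Hierarchical functions

Consider a rooted tree whose leaves are the loci, in any order, and whose internal nodes have between 2 and $k$ children. Let $V_v$ be the set of loci below node $v$. The node is **uniform** in $x$ if $x$ is constant on $V_v$, and that constant is its symbol.

An internal node $v$ pays a reward $\rho_v(a_1,\dots,a_r)\ge0$ if all its children are uniform, with symbols $a_1,\dots,a_r$. Otherwise it pays nothing. Assume that $\rho_v(1,\dots,1)$ is at least $\rho_v(0,\dots,0)$ and is strictly greater than the reward for any mixed pattern. We call the total reward a **hierarchical function**.

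Up to an additive constant, HIFF is an example (Watson et al., 1998). So is the hierarchical trap in which the two uniform patterns tie below the top level (Pelikan and Goldberg, 2001). The reward at the root involves all $L$ loci.

**Theorem 4** *(Hierarchical Blocks) A hierarchical function has an assembly of order at most $k$, whose tree consists of the internal nodes of the hierarchy.*

**Proof:** The all-ones string $x^*$ collects the largest reward at every node, so it is optimal. Let $\ell(v)$ be the leftmost leaf below $v$. For an internal node $v$, put

$$B_v=\{\ell(u):u\text{ is a child of }v\},\qquad S_v=\{\ell(v)\},\qquad C_v=V_v\setminus S_v,$$

except that $S_v=\emptyset$ and $C_v=V$ at the root. Conditions (A2) to (A4) hold by construction, and $(V,\emptyset)$ is always a block.

Let $v$ be another internal node, and consider strings with a 1 at $\ell(v)$. The proper ancestors of $v$ pay nothing unless $v$ is uniform. Hence

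$$f(x)=f_v(x)+\alpha+\beta\cdot\mathbf 1\{x\text{ is all ones on }V_v\},$$

where $f_v$ is the reward paid in the subtree of $v$, and $\alpha$ and $\beta\ge0$ depend only on loci outside $V_v$.

If $x$ is not all ones on $V_v$, then the subtree has a lowest nonuniform node. Its children are uniform with mixed symbols, so $f_v(x)<f_v(x^*)$. Thus, in every background, the all-ones pattern ranks strictly first and the other patterns are ranked by $f_v$. This proves (A1). □

## 6 Mixing Two Strings

Comparing two whole strings says nothing about which is better on a given block, because the other loci may dominate the comparison. We need to combine two strings without losing ground on any block, although we do not know where the blocks are.

Suppose that $x$ and $y$ differ at every locus of a set $P$, and that each strictly prefers its own alleles there:

$$f(x[P\leftarrow y])<f(x)\qquad\text{and}\qquad f(y[P\leftarrow x])<f(y). \tag{2}$$

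The procedure FIND-LINK$(x,y,P)$ locates a locus responsible for this disagreement. Let $b_1,\dots,b_r$ be the loci outside $P$ at which $x$ and $y$ differ, and put $c_j=x[\{b_1,\dots,b_j\}\leftarrow y]$. Let $\tau(j)$ be the statement

$$f(c_j[P\leftarrow y])\ge f(c_j).$$

Since $c_0=x$ and $c_r=y[P\leftarrow x]$, condition (2) makes $\tau(0)$ false and $\tau(r)$ true. In particular $r\ge1$. Bisection uses at most $\lceil\log_2r\rceil$ comparisons to find a $j$ with $\tau(j-1)$ false and $\tau(j)$ true. The procedure returns $b_j$.

**Lemma 5** *Let $(C,s)$ be a block, and let $x$ and $y$ match $s$. If (2) holds and $P\subseteq C$, then* FIND-LINK$(x,y,P)$ *returns a locus of $C$.*

**Proof:** All the strings $c_i$ and $c_i[P\leftarrow y]$ match $s$. By (B2), $\tau(i)$ says that $c_i[P\leftarrow y]\succeq c_i$. If $b_j\notin C$, then $c_{j-1}$ and $c_j$ agree on $C$. Then (B1) makes $\tau(j-1)$ and $\tau(j)$ equivalent, a contradiction. □

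The crossover operator is shown in Figure 1. It moves the parents toward each other until they coincide. When neither parent accepts the other's alleles on a set, it postpones that set and turns to a locus on which the set depends. It unites sets only when their dependencies form a cycle.

```
MIX(x, y)
    stack ← empty
    while x ≠ y do
        if stack is empty then push {i} for the first i with x_i ≠ y_i
        P ← the set on top of stack
        if f(x[P←y]) ≥ f(x) then
            x ← x[P←y];  pop
        else if f(y[P←x]) ≥ f(y) then
            y ← y[P←x];  pop
        else
            b ← FIND-LINK(x, y, P)
            if b lies in no set on stack then push {b}
            else replace the set containing b, and all sets
                 above it, by their union
        end if
    end while
    return x
```

Figure 1: The Mix operator.

**Theorem 6** *(Mixing) Let $f$ be arbitrary, and let $x$ and $y$ differ at $d\ge1$ loci. Then* MIX$(x,y)$ *makes at most $2d(2+\lceil\log_2d\rceil)$ comparisons, and returns a string $z$ that retains all alleles common to $x$ and $y$. For every block $(C,s)$ such that $x$ and $y$ match $s$,*

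$$z\succeq x\qquad\text{and}\qquad z\succeq y.$$

*In particular, $z$ solves every such block that either parent solves.*

**Proof:** The sets on the stack are always nonempty and disjoint, and the current $x$ and $y$ differ at all of their loci. A locus leaves the stack only by a pop. The strings then agree at that locus, and a locus at which they agree is never changed. So each locus is pushed at most once, and there are at most $d$ pushes.

A union involves at least two sets, since $b\notin P$. Thus every pop or union shortens the stack, and there are at most $d$ of these operations. Every iteration ends with a push, a pop or a union. So there are at most $2d$ iterations, each with at most $2+\lceil\log_2d\rceil$ comparisons.

Now fix a block $(C,s)$ such that both parents match $s$. The current strings match $s$ throughout. We claim that the following always holds.

> Each set on the stack is contained in $C$ or disjoint from $C$, and all sets of the first kind lie above all sets of the second kind.

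The claim is preserved by a pop and by a push onto an empty stack. Consider a step that calls FIND-LINK.

- Suppose that the top set $P$ is disjoint from $C$. Then so is every set on the stack. Uniting some of them preserves the claim, and so does pushing any singleton.
- Suppose that $P\subseteq C$. Then $b\in C$ by Lemma 5, so pushing $\{b\}$ preserves the claim. If $b$ already lies in a set on the stack, that set meets $C$. So it and all sets above it are contained in $C$, and so is their union.

This proves the claim. Now consider a replacement of $x$ by $x[P\leftarrow y]$. If $P$ is disjoint from $C$, the pattern on $C$ is unchanged. If $P\subseteq C$, the acceptance test and (B2) give $x[P\leftarrow y]\succeq x$. The same holds for replacements of $y$. Both strings end at $z$, so the theorem follows by transitivity. □

*A small example:* Let $f(x)=\phi(x_1x_2)+\phi(x_3x_4)$, where $\phi(11)=2$, $\phi(00)=1$, and $\phi$ is 0 otherwise. Take $x=1100$ and $y=0011$. Both parents reject a change at locus 1, and FIND-LINK returns 2. Both reject a change at locus 2, and FIND-LINK returns 1. The two sets are united, and $y$ accepts the alleles of $x$ on $\{1,2\}$, becoming $1111$. The same steps on loci 3 and 4 turn $x$ into $1111$.

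## 7 Assembling the Optimum

The algorithm in Figure 2 keeps one string $T(s)$ for each schema $s$ of order at most $k$. A **predecessor** of $s$ is a schema obtained from $s$ by releasing one locus. Each generation makes two passes. The upward pass collects solutions of small blocks under a common schema. The downward pass hands the results back to shorter schemata.

```
ASSEMBLE(k, H)
    for each schema s of order at most k do
        T(s) ← the all-zeros string overwritten by s
    repeat H times
        for j ← 1 to k do                               // upward pass
            for each s of order j and each predecessor r of s do
                T(s) ← MIX(T(s), T(r)[s])
        for j ← k downto 1 do                           // downward pass
            for each s of order j and each predecessor r of s do
                T(r) ← MIX(T(r), T(s))
    end repeat
    return T(∅)
```

Figure 2: The Assemble algorithm. It is given no blocks, graph or tree.

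**Theorem 7** *(Assembly) Suppose that $f$ has an assembly of order at most $k$ and height at most $H$. Then* ASSEMBLE$(k,H)$ *returns a global optimum of $f$. It makes at most*

$$60\,H\,L^{k+1}\,\bigl(2+\lceil\log_2L\rceil\bigr)$$

*comparisons and runs in time $O(HL^{k+2}\log L)$. One may always take $H=L$.*

**Proof:** In every update of an entry $T(s)$, both arguments of MIX match $s$. So $T(s)$ always matches $s$. Theorem 6 also gives the following persistence property: if $s$ equals or extends $s_0$, and $T(s)$ solves a block $(C,s_0)$, then $T(s)$ solves that block at all later times.

We show by induction on $n$ that, after $n$ generations, $T(x^*|S_t)$ solves block $t$ for every node $t$ of height at most $n$. There is nothing to prove for $n=0$. By persistence it suffices to treat a node $t$ of height exactly $n$.

Let $u$ be a child of $t$. At the start of generation $n$, the string $T(x^*|S_u)$ solves block $u$. Choose a chain

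$$S_u=A_0\subset A_1\subset\dots\subset A_p=B_t$$

that adds one locus at a time, and put $s_i=x^*|A_i$. The upward pass mixes $T(s_i)$ with $T(s_{i-1})[s_i]$ for $i=1,\dots,p$, in this order. Suppose that $T(s_{i-1})$ solves block $u$. Since $B_t$ is disjoint from $C_u$, the string $T(s_{i-1})[s_i]$ solves it too. Both arguments of MIX match $x^*|S_u$, so the new $T(s_i)$ solves block $u$ by Theorem 6.

This applies to every child of $t$. By persistence, at the end of the upward pass the single string $T(x^*|B_t)$ solves the blocks of all children of $t$. By Lemma 2 it solves block $t$.

Next choose a chain from $B_t$ down to $S_t$ that removes one locus at a time. The downward pass mixes each corresponding entry into the next, in this order. All of these entries match $x^*|S_t$. By Theorem 6 each in turn solves block $t$, ending with $T(x^*|S_t)$. This completes the induction.

After $H$ generations, $T(\emptyset)$ solves the block $(V,\emptyset)$. This means that it is a global optimum.

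There are $2^j\binom Lj$ schemata of order $j$, each with $j$ predecessors. The number of calls to MIX in one generation is therefore

$$2\sum_{j=1}^k j\,2^j\binom Lj\ \le\ 2L^k\sum_{j\ge1}\frac{2^j}{(j-1)!}\ =\ 4e^2L^k\ <\ 30L^k.$$

Theorem 6 gives the bound on comparisons. Forming a string, updating the stack or looking up a schema takes time $O(L)$, which gives the bound on time. □

### 7.1 Complexity analysis

When the tree of bags is known, dynamic programming optimizes a monotone recursion with $O(2^kL)$ comparisons. When it is unknown, the exponent of $L$ must grow with $k$.

**Theorem 8** *(Lower Bound) Let $1\le k\le L$. Suppose that a randomized algorithm finds a global optimum, with probability at least $2/3$, of every function that has an assembly of order at most $k$ and height at most 2. Then it needs at least $\frac23\binom Lk-1$ evaluations, even if it sees exact values. The bound holds already for monotone recursions.*

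**Proof:** For a set $U$ of $k$ loci, let $e_U$ be the string with ones exactly on $U$. Put $f_U(e_U)=1$, and $f_U(x)=-\sum_ix_i$ for all other $x$. The unique optimum is $e_U$.

Take $U$ as the root bag. For each $j\notin U$, attach a leaf with bag $\{j\}$ and $F_j=-x_j$. Then

$$f_U(x)=-\sum_{i\in U}x_i+\sum_{j\notin U}F_j+(k+1)\cdot\mathbf 1\Bigl\{x\text{ is all ones on }U\text{ and }\sum_{j\notin U}F_j\ge0\Bigr\}.$$

The right side is strictly increasing in each $F_j$. So $f_U$ is a monotone recursion, and Theorem 3 supplies the assembly.

Fix the random bits of an algorithm that makes at most $q$ evaluations, and run it on $-\sum_ix_i$. It evaluates or outputs at most $q+1$ strings. If $e_U$ is not among them, the run on $f_U$ is identical and fails. For a uniformly random $U$, the probability of success is thus at most $(q+1)/\binom Lk$. □

For fixed $k$, the black-box complexity of functions with assemblies of order $k$ therefore lies between $\Omega(L^k)$ and $O(L^{k+2}\log L)$. The lower bound allows randomness and exact values, and the upper bound uses neither.

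## 8 How the Algorithms Can Be Applied

Theorems 3 and 7 together settle the case of overlapping subfunctions.

**Corollary 9** *(Bounded Treewidth) Let $f=h\circ g$, where $h$ is strictly increasing and $g$ is an embedded landscape whose linkage graph has treewidth at most $w$. Given only $L$, $w$ and comparisons of $f$,* ASSEMBLE$(w+1,L)$ *finds a global optimum with $O(L^{w+3}\log L)$ comparisons, in time $O(L^{w+4}\log L)$.*

The implied constants are absolute. Nothing is assumed about the scaling of the subfunctions or the degrees in the graph. The corollary covers adjacent NK landscapes with shuffled loci, which have treewidth at most $2K$. For a spin glass on a square lattice with unknown labeling and arbitrary real couplings, it gives time $2^{O(\sqrt L\log L)}$. By Theorem 4, the same algorithm with $H=O(\log L)$ solves shuffled HIFF with $O(L^3\log^2L)$ comparisons.

The order $k$ need not be known. Run ASSEMBLE$(j,L)$ for $j=1,2,\dots$ and keep the best result. The cost bounds form a geometric series, so the kept string is optimal after $O(L^{k+2}\log L)$ comparisons, where $k$ is the least order of an assembly of $f$.

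When the blocks are small and do not overlap, a random population can replace the table of schemata.

**Corollary 10** *(Separable Blocks) Suppose that $V$ is partitioned into sets of at most $k$ loci, each of which forms a block with the empty schema. Draw $N=\lceil2^k\ln(L/\delta)\rceil$ independent uniform strings, and combine them one after another with* MIX. *The result is a global optimum with probability at least $1-\delta$, and the number of comparisons is $O(2^kL\log L\,\log(L/\delta))$.*

**Proof:** A uniform string solves a given block with probability at least $2^{-k}$. So the probability that some block is solved by none of the strings is at most $L(1-2^{-k})^N\le\delta$. Otherwise the result solves every block by Theorem 6. Copying its alleles into a global optimum, one block at a time, never decreases $f$. Hence the result is optimal. The count follows from Theorem 6. □

For constant $\delta$, this is within a factor $O(\log L)$ of the bound of Streeter (2004), without using fitness values or additivity.

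## 9 Conclusions

This paper makes two contributions. The first is a crossover operator that preserves the progress of both parents on all blocks whose schemata they share, without knowing any of the blocks. The second is a proof that this operator finds a global optimum in polynomial time whenever the function has an assembly of bounded order. This establishes a form of the building block hypothesis that covers deception, arbitrary scaling, overlap and hierarchy together.

The results also separate two goals that are usually pursued as one. Under an unknown increasing transformation of fitness, discovering the linkage can require exponentially many evaluations at treewidth one, while optimization is polynomial at every fixed treewidth.

The algorithm is designed for a worst-case guarantee. Its population is large, and we have not tested it experimentally. A factor of $L^2\log L$ remains between the bounds of Theorems 7 and 8. Theorem 8 also does not cover the narrower class of Corollary 9, and it is open whether that class can be optimized from comparisons in time $2^{O(w)}L^{O(1)}$. Finally, we have not treated blocks that are only approximately independent of their backgrounds.
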